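# Robust Matrix Completion with Arbitrary Bounded Losses: Global Optimization from Linearly Many Entries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Robust matrix completion asks for a low-rank matrix that explains a sparse set of observations, some of which may be arbitrarily wrong. A bounded loss caps the influence of a wrong entry, but it makes the problem nonconvex and almost flat away from the data. In this paper we show that, for fixed rank, such problems can be solved to within any fixed additive error of the global optimum, in deterministic polynomial time. The observed values are arbitrary, and every entry may have its own loss. The only requirement is that the observed positions be well spread, which holds for $O(m+n)$ random positions of an $m\times n$ matrix.

Most guarantees for matrix completion concern data generated by a well-behaved matrix. Nuclear norm minimization recovers incoherent matrices at the optimal sampling rate [24], and incoherent matrices can also be recovered under a small fraction of outliers [9, 10]. For incoherent, well-conditioned $n\times n$ matrices of fixed rank, $O(n\log^2(1/\varepsilon))$ noiseless entries give relative error $\varepsilon$ [16]. Kelner et al. [20] complete most rows and columns without incoherence from $n^{1+o(1)}$ entries, with an error governed by the Frobenius norm of the noise.

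To cope with gross errors, Yang, Feng and Suykens [25] proposed the Welsch model

$$\min_{\operatorname{rank}(L)\le r}\ F_\sigma(L)=\sum_{e\in\Omega}\frac{\sigma^2}{2}\Big(1-\exp\big(-(L_e-B_e)^2/\sigma^2\big)\Big),\tag{1}$$

where $B_e$ is the value observed at position $e=(i,j)\in\Omega$. They proved that their rank-one updates never increase $F_\sigma$, and they obtained stationary points for a nuclear norm variant. Half-quadratic methods for this loss [18] are also local. On the statistical side, Srebro, Alon and Jaakkola [22] showed that fixed-rank matrices generalize from nearly linearly many entries under bounded losses, without any incoherence assumption. To exploit this, one must come close to a global minimizer.

We give an algorithm that does so. For fixed $r$ and $\delta$, and for $\Omega$ a sufficiently good expander of constant degree, it returns a matrix $X$ of rank at most $r$ with

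$$F_\sigma(X)\le\inf_{\operatorname{rank}(L)\le r}F_\sigma(L)+\delta\sigma^2|\Omega|\qquad\text{for every }B\text{ and every }\sigma.\tag{2}$$

The degree does not depend on the ratio $\|B\|_\infty/\sigma$, and the running time is polynomial in its logarithm. The result covers entry-dependent scales, one-sided losses and arbitrary step losses. It rests on a structural theorem: one can compute a *bounded* list of bounded-rank matrices such that, for every rank-$r$ matrix $L$ and at most observed positions, some list value lies between $B_e$ and $L_e$, up to a prescribed tolerance.

The closest earlier results are approximation schemes of two kinds.

- *Real variables, dense data.* Ban et al. [6] treat $\ell_p$ low-rank approximation of fully observed matrices, and Cohen-Addad et al. [12] treat the $\ell_0$ loss. They obtain relative error, which we do not. The method of [12] uses complete bipartite subgraphs of correct entries, and a sparse pattern need not even contain a 4-cycle. Anderson, Bakshi and Hopkins [4] give additive schemes for low-dimensional embeddings with complete or dense weights.
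- *Finite alphabets, sparse data.* Constraint satisfaction problems admit additive schemes on expanders [7, 13], but the expansion required grows with the alphabet. Discretizing (1) gives an alphabet that grows with $\|B\|_\infty/\sigma$, which may be exponential in the input length.

To our knowledge, (2) was not known on bounded-degree patterns even for $r=1$. Our result is one of complexity theory. The constants, including the exponent of the running time, come from iterated regularity arguments and are far too large for practical use.

Section 2 formulates the problem, and Section 3 describes the algorithms. Section 4 proves the main theorems, Section 5 derives statistical guarantees, and Section 6 concludes.

## 2 Problem Formulation

A *step loss with $q$ breakpoints* is a function $\ell:\mathbb R\to[0,1]\cap\mathbb Q$ that is constant on each open interval cut out by at most $q$ rational points. Its values at these points are arbitrary. Given a step loss $\ell_e$ for each $e\in\Omega$, we consider

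$$\min_{\operatorname{rank}(L)\le r}\ F(L)=\frac1{|\Omega|}\sum_{e\in\Omega}\ell_e(L_e).\tag{3}$$

The minimum ranges over real matrices, whereas the output has finite precision. We therefore allow a tolerance $\tau>0$, which may be exponentially small. Put $\ell_e^\tau(x)=\min_{|y-x|\le\tau}\ell_e(y)$ and define $F^\tau$ accordingly.

Model (3) includes consensus maximization, one-bit observations with arbitrary thresholds, and interval censoring. By uniform approximation it also includes the Welsch, Tukey and truncated quadratic losses, for which the tolerance disappears.

For $U\subseteq[m]\times[n]$, let

$$\mu(U)=\frac{|U|}{mn},\qquad \omega(U)=\frac{|U\cap\Omega|}{|\Omega|}.$$

We call $\Omega$ *$\lambda$-uniform* if $|\omega(S)-\mu(S)|\le\lambda$ for every rectangle $S=I\times J$. This condition has the following properties.

- If entries are observed independently with probability $p$ and $pmn\ge C\lambda^{-2}(m+n)$, then $\Omega$ is $\lambda$-uniform with probability at least $1-e^{-c\lambda^2pmn}$. This follows from Bernstein's inequality and a union bound.
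- A $d$-regular bipartite graph with second singular value at most $\lambda d$ is $\lambda$-uniform, by the expander mixing lemma.
- Some such condition is necessary unless P = NP. Given a graph $(V,E)$, take a row for each vertex and a column for each edge, with observations $+1$ and $-1$ at the two endpoints. For $r=1$, the supremum of $\sum_e\exp(-(L_e-B_e)^2/\sigma^2)$ is within $e^{-1/\sigma^2}|\Omega|$ of $|E|$ plus the maximum cut. Hence (2) is NP-hard on general patterns for small $\delta$ [17].

### 2.1 Extending to Polynomial Factor Models

For a fixed rational polynomial $\pi$ on $\mathbb R^a\times\mathbb R^a$, let $\mathcal L_\pi$ be the set of matrices $(\pi(u_i,v_j))_{ij}$. The inner product gives the matrices of rank at most $a$. The choice $\sum_t u_t^2v_t^2$ gives nonnegative rank at most $a$, and $\|u-v\|^2$ gives squared distance matrices. Every member of $\mathcal L_\pi$ has rank at most the number of monomials of $\pi$. We solve (3) over any such class.

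## 3 Computational Algorithms

The algorithms work with lists of matrices. A *$t$-grid* partitions the rows and the columns into at most $t$ classes each, and its *cells* are the products of classes. We use three classes of real matrices:

- $\mathcal M_0$, the matrices whose entries depend only on $i$, or only on $j$;
- $\mathcal M_1$, the *additive* matrices $(x_i-y_j)$;
- $\mathcal M_2$, the matrices of rank at most $r$.

On most cells of a suitable grid, the logarithm of the magnitude of a member of $\mathcal M_k$ is close to a member of $\mathcal M_{k-1}$. The algorithm for $\mathcal M_k$ can therefore call the algorithm for $\mathcal M_{k-1}$ on the logarithms of its residuals. Powers $2^A$ of a matrix are taken entrywise.

A *$k$-list of complexity $N$* is a nonempty set of at most $N$ rational matrices. For $k=2$, each has rank at most $N$. For $k\le1$, each comes with an $N$-grid and agrees on every cell with a member of $\mathcal M_k$.

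Let $z\in\mathbb Z^\Omega$ be the data and $\mathcal X$ a list. Define the distance and the *gap* at $e$ by

$$d_e(\mathcal X)=\min_{X\in\mathcal X}|z_e-X_e|,\qquad \Gamma_e(\mathcal X)=\Big(\max_{X_e\le z_e}X_e,\ \min_{X_e\ge z_e}X_e\Big).$$

The gap is an open interval, possibly unbounded. It is empty if $z_e$ is a list value, and otherwise it contains $z_e$. Enlarging the list can only shrink it. The list fails to separate $L$ from the data on

$$W(L,\mathcal X)=\{e\in\Omega:\ L_e\in\Gamma_e(\mathcal X),\ |\Gamma_e(\mathcal X)|>1\}.$$

Our goal is a single list for which $W(L,\mathcal X)$ is small for all $L\in\mathcal M_k$. We use four subroutines. The first three are constructed in Section 4.

- **Compress** (Lemma 6) replaces polynomially many lists by one short list.
- **Solve** (Lemma 7) optimizes step functions whose breakpoints are list values.
- **Refine** (Lemma 8) shrinks gaps by adding piecewise rank-one corrections.

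The fourth subroutine, **Regress**$(\mathcal X,\mathbf j,\zeta)$, takes *anchor* columns $\mathbf j=(j_1,\dots,j_r)$. Let $K=|\mathcal X|$ and $M=\max(1,\|z\|_\infty)$. For each $(X^1,\dots,X^r)\in\mathcal X^r$ it performs the following steps.

1. Give row $i$ the feature vector $x_i\in\mathbb Z^r$ whose $s$th coordinate is the integer in $[-2M,2M]$ nearest to $X^s_{ij_s}$.
2. For each column $j$, form the candidate columns $(\langle x_i,v\rangle)_i$. Here $v$ is the minimum norm solution of $\langle x_l,v\rangle=z_{lj}$, $l\in S$. The set $S$ runs over all sets of rows, including the empty set, that are observed in column $j$ and have linearly independent features.
3. Select $\lceil32K^r/\zeta\rceil$ candidates, with repetitions allowed, so that no candidate has a smaller residual than all selected ones on more than a fraction $\zeta/K^r$ of the observations in column $j$. This is possible by Lemma 2.
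4. For each $s$, assemble the $s$th selections of all columns into a matrix.

The output is the list of all these matrices. When $k=1$, we read $r=1$ in Regress and in Algorithm 1, and the candidates are instead $(x_i+v)_i$ with $v=0$ or $v=z_{lj}-x_l$. In both cases the output lies in $\mathcal M_k$.

**Algorithm 1 – Covering the inliers ($k=1,2$)**

> **Input:** $z$ and $\delta$. Put $\rho=\delta/(2r)$, $\eta=\rho^2/(8r)$, $\Lambda=\sqrt{2r/\delta}$, $\theta=1/\lceil32r^2\Lambda\rceil$ and $\zeta_t=\delta^2\eta/(4t^2)$. The constant $t_*$ is fixed in the proof of Proposition 1.
>
> **For** $t=1,\dots,t_*$, start from $\mathcal X=\{0\}$ and run $\lceil\log_2M\rceil$ rounds of the following, exchanging the roles of rows and columns after each round:
>
> - For every anchor tuple $\mathbf j$, let $\mathcal X^{\mathbf j}=\text{Refine}(\text{Regress}(\mathcal X,\mathbf j,\zeta_t),\theta,\zeta_t)$.
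> - Let $\mathcal X=\text{Compress}((\mathcal X^{\mathbf j})_{\mathbf j},\zeta_t)$.
>
> **Output:** the union of $\{0\}$ and the $t_*$ final lists.

**Algorithm 2 – Separating the data from $\mathcal M_k$ ($k=1,2$)**

> **Input:** $z$ and $\delta$. Put $H=\lceil4/\delta\rceil$ and $\gamma=\delta/(24H)$, and take $T=T(2r,\gamma)$ from Lemma 3.
>
> Let $\mathcal X_0$ be the output of Algorithm 1 with parameter $\gamma/(10T^2)$.
>
> **For** $t=1,2,\dots$:
>
> - Let $\mathcal X=\text{Refine}(\mathcal X_0\cup\{Y^1,\dots,Y^{t-1}\},\,1/80,\,\delta/8)$.
> - Use Solve to find $Y^t\in\mathcal M_k$ that maximizes $\omega(W(Y,\mathcal X))$ to within $\delta/2$.
> - If $\omega(W(Y^t,\mathcal X))\le\delta/2$, **output** $\mathcal X$ and stop.

Each round of Algorithm 1 gains one bit of accuracy but gives up a small constant fraction of the observations. Since the number of rounds is unbounded, these losses must be repaired, and this is the purpose of Regress. Alternating progress with repair by regression on representative columns is an idea of Kelner et al. [20]. Here the correct anchors cannot be recognized, so all are tried, and Compress keeps the list short.

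To solve (3), we run Algorithm 2 on the breakpoints of the losses and then call Solve once more.

## 4 Convergence Analysis

Throughout, ranks, complexities and accuracy parameters are fixed constants, and accuracy parameters lie in $(0,1)$. A quantity is *bounded* if it has a bound depending only on these constants. Statements involving $\Omega$ assume that it is $\lambda$-uniform, for a sufficiently small $\lambda$ depending only on the same constants. No other constant depends on $\lambda$, so $\lambda$ is always chosen last. "Compute" means in deterministic time polynomial in $m$, $n$ and the bit length of the input.

**THEOREM 1** *[Global optimality] Fix $\pi$, $q$ and $\delta$. There is $\lambda>0$ with the following property. Given a $\lambda$-uniform $\Omega$, step losses $(\ell_e)_{e\in\Omega}$ with $q$ breakpoints, and a rational $\tau>0$, one can compute a rational $X\in\mathcal L_\pi$ with*

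$$F^\tau(X)\le\min_{L\in\mathcal L_\pi}F(L)+\delta .$$

**THEOREM 2** *[Separation] Fix $k\in\{0,1,2\}$, $r$ and $\delta$. Given any $z\in\mathbb Z^\Omega$, one can compute a $k$-list $\mathcal X$ of bounded complexity such that $\omega(W(L,\mathcal X))\le\delta$ for every $L\in\mathcal M_k$.*

The proofs require several lemmas. The first two are quoted. Recall that the leverage of $y_i$ in a family $(y_l)$ is $y_i^\top(\sum_ly_ly_l^\top)^+y_i$.

**LEMMA 1** [[11], Lemma 1] Let $y_1,\dots,y_s$ span a space of dimension at most $R$, and let $\kappa>0$. There are weights $w_i\in[0,1]$, all but at most $R/\kappa$ of them equal to $1$, such that all leverages in the family $(w_iy_i)$ are at most $\kappa$.

**LEMMA 2** [[19], Theorem 1, with unit weights] Let each of finitely many voters assign a cost to each of finitely many candidates. There is a set of at most $\lceil32/\zeta\rceil$ candidates such that every candidate is strictly cheaper than all its members for at most a fraction $\zeta$ of the voters.

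Such a set can be computed by exhaustive search. Only comparisons of costs matter, which makes the lemma suitable for residuals of unknown scale.

We also use Warren's bound in the form of [21]: $s$ polynomials of bounded degree in $a$ variables realize at most $(C(1+s/a))^a$ sign vectors in $\{-,0,+\}^s$.

### 4.1 Scales and Dense Models

The next lemma is a version for magnitudes of the homogeneous rectangle theorem of Alon et al. [3]. The rescaling in its proof is in the spirit of Forster [14].

**LEMMA 3** Let $E$ be additive (case $k=1$) or of rank at most $R$ (case $k=2$). There is a $T$-grid, with $T=T(R,\eta)$, such that outside cells of total $\mu$-measure at most $\eta$, every cell is of one of two kinds:

- $E=0$ on the cell;
- $E$ has constant sign on the cell, and $2^A\le|E|\le2^{A+1}$ there for some $A\in\mathcal M_{k-1}$.

**PROOF** It suffices to find, in every submatrix, a rectangle of one of these kinds with density at least $c(R)>0$. Its complement consists of at most two rectangles. We repeat the construction in these to a depth $s$ with $(1-c(R))^s\le\eta$, and take a common grid.

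*Case $k=1$.* Write $E_{ij}=x_i-y_j$, and let $c$ be a median of the $x_i$. On a rectangle of density at least $1/4$, either $x_i\ge c\ge y_j$ throughout or the reverse inequalities hold throughout. There $|E_{ij}|=s_i+t_j$, with $s_i=|x_i-c|$ and $t_j=|c-y_j|$. A second split of the same kind gives, say, $s_i\ge t_j$ throughout, so that $s_i\le|E_{ij}|\le2s_i$. Keep the rows with $s_i=0$ or those with $s_i>0$, whichever are more numerous.

*Case $k=2$.* Let the submatrix have $m$ rows, and apply Lemma 1 to them with $\kappa=2R/m$. At least half of the weights equal $1$. If at least half of the columns of $(w_iE_{ij})$ vanish, we obtain a zero rectangle of density at least $1/4$. Otherwise write

$$w_iE_{ij}=\langle f_i,y_j\rangle,\qquad \frac1m\sum_if_if_i^\top=\mathrm{Id},\qquad\|f_i\|^2\le2R .$$

Cover the unit sphere by boundedly many sets of diameter at most $1/(6\sqrt{2R})$. One of them contains $y_j/\|y_j\|$ for a constant fraction of the columns. Let $y$ be one of these directions.

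The numbers $\langle f_i,y\rangle^2$ have mean $1$ and are at most $2R$. Hence at least $3m/(8R)$ rows satisfy $|\langle f_i,y\rangle|\ge1/2$, and at least half of these share a sign. For these rows and columns,

$$\frac{w_iE_{ij}}{\langle f_i,y\rangle\|y_j\|}\in\Big[\frac23,\frac43\Big].$$

Take $2^{A_{ij}}=\frac23|\langle f_i,y\rangle|\,\|y_j\|/w_i$. ∎

Call a set of positions *$D$-simple* if it is a Boolean combination of at most $D$ sets $\{E_{ij}>0\}$ with $\operatorname{rank}E\le D$. Lemma 3 and a common refinement give the following fact.

> $(*)$ Boundedly many $D$-simple sets have constant indicators on every cell of some bounded grid, outside cells of total $\mu$-measure at most $\eta$.

A function $g:[m]\times[n]\to[0,1]$ is an *$\varepsilon$-model* of $G\subseteq\Omega$ if

$$\Big|\omega(G\cap S)-\int_Sg\,d\mu\Big|\le\varepsilon\tag{4}$$

for all rectangles $S$. The *density of $G$ on a grid* is the function equal to $\omega(G\cap C)/\omega(C)$ on each cell $C$, with $0/0=0$. Part (b) below is the sparse weak regularity lemma [13, 15].

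**LEMMA 4** (a) For all $D$ and $\varepsilon$ there is $\varepsilon'>0$ such that every $\varepsilon'$-model satisfies (4) for all $D$-simple sets $S$.

(b) Given boundedly many subsets of $\Omega$ and a bounded grid, one can compute a bounded refinement on which the density of each subset is an $\varepsilon$-model of it.

**PROOF** (a) Take the $T$-grid of $(*)$ with $\eta=\varepsilon/2$. The unexceptional cells contribute an error of at most $T^2\varepsilon'$. The others contribute at most $\varepsilon/2+T^2\lambda$.

(b) The deterministic algorithm of Alon and Naor [2] finds a rectangle on which the absolute sum of a given matrix is at least an absolute constant $c$ times the maximum. For each subset $G$, with current density $g$, apply it to $(1_G-g)\omega$. If it returns a rectangle of absolute sum at least $c\varepsilon/2$, refine the grid by that rectangle.

Densities are conditional expectations under $\omega$. The refinement therefore increases $\|g\|_{L^2(\omega)}^2$ by at least $(c\varepsilon/2)^2$, and it decreases none of the other squared norms. The process stops at a bounded $T$-grid, where $|\int_S(1_G-g)\,d\omega|\le\varepsilon/2$ for all rectangles $S$. Finally, $|\int_Sg\,d\omega-\int_Sg\,d\mu|\le T^2\lambda$. ∎

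The next lemma is used only in the analysis, where $G$ is an unknown set of inliers. Its proof follows the strong regularity argument of [1].

**LEMMA 5** Fix $\delta$, $\eta$, and sequences $D_t$ and $\zeta_t>0$. There is $t_*$ such that every $G\subseteq\Omega$ admits a number $t\le t_*$, a $t$-grid and a family of *good* cells with the following properties. The part of $G$ outside the good cells has $\omega$-measure at most $5\delta$. Every good cell $C$ satisfies $\mu(C)\ge\delta/t^2$ and

$$\omega(G\cap U)\ge\delta\big(\mu(U)-\eta\mu(C)\big)-\zeta_t\quad\text{for all $D_t$-simple }U\subseteq C.\tag{5}$$

**PROOF** Start with the trivial grid and $t_0=1$. By Lemma 4, a $t_s$-grid has a refinement whose density satisfies (4) with error $\zeta_{t_s}$ on all $D_{t_s}$-simple sets. This refinement is a $t_{s+1}$-grid, for some $t_{s+1}\ge t_s$ independent of $G$.

The squared $L^2(\omega)$ distances between consecutive densities sum to at most $1$. So for some $s\le\lceil2/(\delta^3\eta)\rceil$, the densities $g$ and $g'$ on grids $s$ and $s+1$ satisfy

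$$\|g-g'\|_{L^2(\mu)}^2\le\delta^3\eta/2+t_{s+1}^2\lambda\le\delta^3\eta .$$

Use grid $s$ and put $t=t_s$, which is bounded independently of $G$. Discard three kinds of cells:

- Cells with $g<2\delta$. These carry at most $2\delta$ of $\omega(G)$.
- Cells with $\mu(C)<\delta/t^2$. These have total $\mu$-measure at most $\delta$.
- Cells with $g\ge2\delta$ in which $g'<\delta$ on more than a fraction $\eta$ of the positions. By the displayed inequality, these have total $\mu$-measure at most $\delta$.

At most $4\delta+t^2\lambda\le5\delta$ of $\omega(G)$ is lost. On the remaining cells, (5) follows from $\omega(G\cap U)\ge\int_Ug'\,d\mu-\zeta_t$. ∎

### 4.2 The Subroutines

**LEMMA 6** [Compress] Given $k$-lists $\mathcal X^1,\mathcal X^2,\dots$ of complexity $N$, one can compute a $k$-list $\mathcal Y$ of bounded complexity with the following properties. It has at most $K(\zeta)=\lceil8/\zeta\rceil\lceil64/\zeta\rceil$ members. For every input list $\mathcal X$ and every $L\in\mathcal M_k$,

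$$\omega\{e:\ d_e(\mathcal Y)>d_e(\mathcal X)+2|z_e-L_e|\}\le\zeta.\tag{6}$$

Neither bound on $\mathcal Y$ depends on the number of input lists, and $K(\zeta)$ does not depend on $N$.

**PROOF** Consider one input list $\mathcal X=\{X^1,\dots,X^N\}$. Color $e\in\Omega$ by the ordering of the residuals $|z_e-X^l_e|$, breaking ties by index. Lemma 4(b) gives a grid $\mathcal Q$ and $\varepsilon$-models $g_c$ of the color classes $G_c$, with $\sum_cg_c\le1$. We choose $\varepsilon$ below. A *patchwork* is a matrix that agrees on each cell of $\mathcal Q$ with some $X^l$. There are boundedly many patchworks.

Put $h=\lceil8/\zeta\rceil$. We claim that for every $L$, some $h$ patchworks satisfy (6) with $\zeta/2$ in place of $\zeta$.

Which $X^l_{ij}$ is nearest to $L_{ij}$ is determined by the signs of the matrices $X^l-X^{l'}$ and $2L-X^l-X^{l'}$. By $(*)$, there is an index function $\phi(i,j)$, constant on the cells of a $T$-grid, that selects a nearest value outside a set of $\omega$-measure $\zeta/4$. Here $T$ depends only on $N$, $r$ and $\zeta$. Wherever $\phi$ selects a nearest value,

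$$|z_e-X_e^{\phi(e)}|\le d_e(\mathcal X)+2|z_e-L_e|.$$

In every row class $I$ of $\mathcal Q$, draw independent uniform rows $i^1,\dots,i^h$. In every column class $J$, draw $j^1,\dots,j^h$ likewise. Let the $s$th patchwork use the index $\phi(i^s,j^s)$ on $I\times J$. Let $U_c$ be the set of positions $(i,j)$ at which $\phi(i,j)$ strictly precedes all these $h$ indices in the ordering $c$.

If $(i,j)$ is uniform in a cell of $\mathcal Q$, the $h+1$ indices are independent and identically distributed. Thus $(i,j)\in U_c$ with probability at most $1/(h+1)$. Since $g_c$ is constant on cells, some draw satisfies

$$\sum_c\int_{U_c}g_c\,d\mu\le\zeta/8.$$

Membership in $U_c$ depends only on the classes of $i,i^1,\dots,i^h$ and $j,j^1,\dots,j^h$ in the $T$-grid. So $U_c$ is a disjoint union of at most $T^{2h+2}$ rectangles, whatever the size of $\mathcal Q$. With $\varepsilon=\zeta/(8\,N!\,T^{2h+2})$ we obtain $\sum_c\omega(G_c\cap U_c)\le\zeta/4$. This proves the claim.

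Now apply Lemma 2 with parameter $\zeta/2$. The voters are the positions $e\in\Omega$. The candidates are the $h$-tuples of patchworks of each input list, and the cost is $d_e$. Let $\mathcal Y$ be the union of the selected tuples. ∎

The next subroutine combines exhaustive sampling [5] with a real algebraic solver. A related combination is used for the $\ell_0$ loss in [12].

**LEMMA 7** [Solve] Let $\mathcal X$ be a list of complexity $N$. For $e\in\Omega$, let $f_e:\mathbb R\to[0,1]\cap\mathbb Q$ be a lower semicontinuous step function with breakpoints in $\{X_e:X\in\mathcal X\}$. One can compute a rational $Y\in\mathcal L_\pi$ that maximizes $\int f_e(Y_e)\,d\omega$ over $\mathcal L_\pi$ to within $\varepsilon$.

**PROOF** *Passing to a dense problem.* Round the values of each $f_e$ up to multiples of $1/\lceil8/\varepsilon\rceil$. This preserves lower semicontinuity. Color $e$ by the weak ordering of the list values at $e$, together with the values of $f_e$ at these points and on the intervals they cut out. There are boundedly many colors.

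Suppose the list values at a position $(i,j)$, observed or not, have the ordering recorded by a color $c$. Then $c$ describes a step function $f^c_{ij}$ with these values as breakpoints. At all other positions put $f^c_{ij}=0$. Let $g_c$ be models of the color classes from Lemma 4(b), and set

$$\tilde f_{ij}=\sum_cg_c(i,j)f^c_{ij},\qquad\Phi(Y)=\int\tilde f_{ij}(Y_{ij})\,d\mu .$$

Each $\tilde f_{ij}$ is lower semicontinuous with values in $[0,1]$. For $Y\in\mathcal L_\pi$, the level sets of $(i,j)\mapsto f^c_{ij}(Y_{ij})$ are $D$-simple with $D$ bounded. By Lemma 4(a), sufficiently accurate models make $\Phi$ differ from the original objective by at most $\varepsilon/4$ on all of $\mathcal L_\pi$. It remains to maximize $\Phi$ to within $\varepsilon/2$.

*Sampling.* Let $(u_i^*),(v_j^*)$ maximize $\Phi$, and draw independent uniform columns $j_1,\dots,j_s$. Fix a row $i$. By Warren's bound, the vector $(\tilde f_{ij_t}(\pi(u,v^*_{j_t})))_{t\le s}$ takes $O(s^a)$ values as $u$ varies. Symmetrization and the maximal inequality for a finite class give

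$$\mathbb E\sup_u\Big|\frac1s\sum_t\tilde f_{ij_t}(\pi(u,v^*_{j_t}))-\frac1n\sum_j\tilde f_{ij}(\pi(u,v^*_j))\Big|=O\big(\sqrt{(\log s)/s}\big).$$

Choose a bounded $s$ for which this is at most $\varepsilon/4$, and average over $i$. For some tuple of columns, replacing each $u_i^*$ by any maximizer of its sample average then loses at most $\varepsilon/2$.

*Searching.* Enumerate all $n^s$ tuples, and treat the vectors of the sampled columns as an unknown $\xi\in\mathbb R^{as}$. The sample problem of row $i$ is specified by $\xi$ and by a rational vector $b_i$ of bounded length, which lists its breakpoints and values. By definable choice [23, Chapter 6], there is a single semialgebraic map $\varphi$, defined over $\mathbb Q$ and independent of the input, such that $\varphi(\xi,b_i)$ is a maximizer. It suffices to maximize

$$\Psi(\xi)=\sum_j\max_v\sum_i\tilde f_{ij}\big(\pi(\varphi(\xi,b_i),v)\big).$$

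The comparisons of $\pi(\varphi(\xi,b_i),v)$ with the list values arise by substituting rationals into fixed quantifier-free formulas. They involve polynomially many polynomials of bounded degree in the boundedly many variables $(\xi,v)$. A cylindrical algebraic decomposition adapted to these polynomials, with sample points, can be computed in polynomial time [8, Chapter 11]. The function $\Psi$ is constant on each cell of the induced decomposition of $\xi$-space. Its value there, and maximizers $v_j$, are read from the sample points above that cell.

The resulting $u_i=\varphi(\xi,b_i)$ and $v_j$ have algebraic coordinates of bounded degree and polynomial bit length. Every nonzero difference $\pi(u_i,v_j)-X_{ij}$ is therefore at least $2^{-\mathrm{poly}}$ in magnitude, and rounding the coordinates to polynomially many bits preserves its sign. By lower semicontinuity, no term of $\Phi$ decreases under this rounding. ∎

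Lemma 7 applies to $\mathcal M_1$ with $\pi=u-v$, and to $\mathcal M_2$ with $\pi=\langle u,v\rangle$.

**LEMMA 8** [Refine] Let $k\in\{1,2\}$, assume Theorem 2 for $k-1$, and let $1/\theta$ be a positive integer. From a $k$-list $\mathcal X$ of complexity $N$, one can compute a $k$-list $\mathcal X'\supseteq\mathcal X$ of bounded complexity with the following property. For every $L\in\mathcal M_k$, outside a set of $\omega$-measure $\zeta$,

$$L_e\notin\Gamma_e(\mathcal X')\quad\text{or}\quad|\Gamma_e(\mathcal X')|\le\max\{\theta d_e(\mathcal X),1\},\tag{7}$$

and consequently

$$d_e(\mathcal X')\le\max\{\theta d_e(\mathcal X),\,1,\,|z_e-L_e|\}.\tag{8}$$

**PROOF** Fix $X\in\mathcal X$. Apply Lemma 3 to $L-X$, separately on each cell of the grid of $X$ if $k=1$. All but $\omega$-measure $\zeta/(2N)$ is covered by at most $T'$ rectangles of the two kinds in that lemma. The bound $T'$ does not depend on $L$.

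Apply Theorem 2 for $k-1$, with accuracy $\zeta/(2NT')$, to the data

$$z'_e=\lfloor\log_2\max\{|z_e-X_e|,1\}\rfloor .$$

Call the resulting list $\mathcal Z$. For $A\in\mathcal M_{k-1}$ and $e\notin W(A,\mathcal Z)$, some $Z_e$ lies between $z'_e$ and $A_e$, or within $1$ of $z'_e$.

We need the entries of $\mathcal Z$ to be integers of polynomial magnitude. For $k=1$ this holds already, because the $0$-lists constructed in the proof of Theorem 2 consist of data values and zeros.

For $k=2$, write $Z_{ij}=x_i-y_j$ on each cell, and put $b=\|z'\|_\infty+2$. Sort all the numbers $x_i,y_j$, and shorten to $b$ every spacing that exceeds $b$. Entries of magnitude at most $b$ are unchanged. The others move toward zero, but not past $\pm b$. The property above is thus preserved, and now $|Z_{ij}|\le(m+n)b$. Finally, round the $x_i,y_j$ to integers.

In both cases, at the positions $e$ above, some $Z_e$ is within $2$ of the segment joining $z'_e$ and $A_e$. Let $\mathcal X'$ consist, over all $X\in\mathcal X$, of the matrices

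$$X\pm1\qquad\text{and}\qquad X+s\theta\,2^{Z-3}\quad(Z\in\mathcal Z,\ s\in\mathbb Z,\ |s|\le2^7/\theta).$$

For $k=1$ we have $2^Z\in\mathcal M_0$, and for $k=2$ the matrix $2^Z$ has rank one on each cell. So $\mathcal X'$ is a $k$-list of bounded complexity.

Given $L$, discard for each $X$ the positions outside its rectangles, together with the sets $W(A,\mathcal Z)$ for the matrices $A$ of these rectangles. The discarded set has $\omega$-measure at most $\zeta$.

At a remaining $e$, let $X$ attain $d_e(\mathcal X)$. By symmetry, suppose that $\Delta=z_e-X_e\ge0$. If $\Delta<1$, the gap has length at most $1$. If $L_e\le X_e$, then $L_e$ lies outside the gap. Otherwise,

$$2^{z'_e}\le\Delta<2^{z'_e+1},\qquad2^{A_e}\le L_e-X_e\le2^{A_e+1}.$$

Take $Z$ as above. There are three cases.

- If $|Z_e-z'_e|\le3$, the new values extend past $z_e$ with spacing $\theta2^{Z_e-3}\le\theta\Delta$.
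- If $Z_e\ge z'_e+4$, then $A_e\ge Z_e-2$. The list value $X_e+2^{Z_e-2}$ lies between $z_e$ and $L_e$.
- If $Z_e\le z'_e-4$, then $A_e\le Z_e+2$. The list value $X_e+2^{Z_e+3}$ lies between $L_e$ and $z_e$.

This proves (7). If $L_e$ is outside the gap, some list value lies between $z_e$ and $L_e$, and (8) follows. ∎

### 4.3 Proofs of the Main Results

We first show that the losses of Algorithm 1 do not accumulate. In the following statement, neither $L$ nor the noise scale $P$ is known to the algorithm.

**PROPOSITION 1** Let $k\in\{1,2\}$, and assume Theorem 2 for $k-1$. Algorithm 1 computes a $k$-list $\mathcal X_0$ of bounded complexity such that, for all $L\in\mathcal M_k$ and all matrices $P_{ij}=a_ib_j$ with $a_i,b_j>0$,

$$\omega\big\{e:\ P_e\ge\max\{1,|z_e-L_e|\},\ \ d_e(\mathcal X_0)>12P_e\big\}\le10\delta .$$

**PROOF** *Step 1: sizes and running time.* Fix $t$. Every round starts with at most $K(\zeta_t)$ matrices. Regress returns members of $\mathcal M_k$, and their number is bounded in terms of $K(\zeta_t)$, $\zeta_t$ and $r$, regardless of the complexity of its input. So the complexity of every list is bounded in terms of $t$, uniformly over the rounds. The features are integers of magnitude at most $2M$, so bit lengths do not accumulate either. Each run therefore takes polynomial time.

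Choose $D_t$ so that the set $U$ in Step 3 is $D_t$-simple for every list of this complexity. Let $t_*$ be given by Lemma 5 for $\delta$, $\eta$, $(D_t)$ and $(\zeta_t)$.

Positions with $P_e>M$ are handled by the zero matrix. It remains to consider

$$G=\{e\in\Omega:\ \max\{1,|z_e-L_e|\}\le P_e\le M\}.$$

Take $t$ and the grid that Lemma 5 provides for $G$. We analyze the run with this $t$ on a good cell $C=I\times J$. Write $\zeta=\zeta_t$, and note that $4\zeta\le\delta\eta\mu(C)$.

*Step 2: weights and anchors.* Let $E=L$ if $k=2$, and let $E$ be the all-ones matrix if $k=1$. Apply Lemma 1 to the columns $E_{I,j}/b_j$, $j\in J$, with $\kappa=r/(\delta|J|)$. Put $\beta_j=w_j/b_j$ and $y_j=\beta_jE_{I,j}$. Define $\alpha_i$ in the same way from the rows $E_{i,J}/a_i$. Then $\alpha_i\beta_jP_{ij}\le1$ on $C$, with equality outside at most $\delta|I|$ rows and $\delta|J|$ columns.

We claim that every $J'\subseteq J$ with $|J'|\ge(1-\rho)|J|$ contains columns $j_1,\dots,j_r$ such that

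$$y_j=\sum_{s=1}^rc_{js}y_{j_s},\qquad|c_{js}|\le\Lambda,\qquad\text{for all }j\in J.\tag{9}$$

This is trivial if all $y_j$ vanish. Otherwise, choose coordinates on their span in which $\sum_Jy_jy_j^\top=\mathrm{Id}$. Then $\|y_j\|^2\le\kappa$. Since $\rho|J|\kappa=1/2$, we have $\sum_{J'}y_jy_j^\top\succeq\mathrm{Id}/2$. Every $y_j$ is therefore a combination of $(y_l)_{l\in J'}$ with coefficients of $\ell_2$ norm at most $\sqrt{2\kappa}$, and hence of $\ell_1$ norm at most $\Lambda$.

By Cramer's rule, a basis of maximal volume among $(y_l)_{l\in J'}$ represents each of these vectors with coefficients in $[-1,1]$. This proves (9), after padding the basis with repeated columns if needed. The same statement holds for rows.

*Step 3: the invariant.* Let $\varepsilon=12\cdot2^h$, where $h$ is the number of rounds still to be run. We show that before a round with anchor columns, there is $J_0\subseteq J$ with $|J_0|\le\rho|J|/2$ and

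$$\omega\big\{(i,j)\in G\cap(I\times(J\setminus J_0)):\ \alpha_i\beta_jd_{ij}(\mathcal X)>\varepsilon\big\}\le3\zeta,\tag{10}$$

and that after the round the transposed statement holds with $\varepsilon/2$. Initially (10) holds with $J_0=\emptyset$, since $\alpha_i\beta_j\le1$ on $G\cap C$ and $\varepsilon\ge M$.

Assume (10). Let $U$ be the set of all positions in $I\times(J\setminus J_0)$, observed or not, at which

$$\alpha_i\beta_j\min_{X\in\mathcal X}|L_{ij}-X_{ij}|>\varepsilon+1,\quad\text{or}\quad P_{ij}<1,\quad\text{or}\quad|L_{ij}|>2M .$$

This set is defined by the signs of boundedly many matrices of bounded rank, as required in Step 1. Moreover, $G\cap U$ is contained in the set in (10). By (5),

$$\mu(U)\le\eta\mu(C)+4\zeta/\delta\le2\eta\mu(C).$$

So at most $\rho|J|/2$ columns contain more than $4\eta|I|/\rho$ positions of $U$. Remove these columns and $J_0$, and choose anchors satisfying (9) among the rest. Let $I_0$ be the set of rows that meet $U$ in an anchor column. Then

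$$|I_0|\le4r\eta|I|/\rho=\rho|I|/2.$$

*Step 4: regression restores all columns.* To each $i\in I\setminus I_0$, assign a tuple $(X^1,\dots,X^r)\in\mathcal X^r$ in which $X^s_{ij_s}$ is a list value nearest to $L_{ij_s}$. Since $(i,j_s)\notin U$, the features of row $i$ for this tuple satisfy

$$\alpha_i\beta_{j_s}|x_{is}-L_{ij_s}|\le\varepsilon+2 .$$

Fix a tuple and a column $j\in J$ with $\beta_j>0$. The column may belong to $J_0$. Let $V$ be the set of rows that are assigned this tuple and have $(i,j)\in G$, and suppose that $V\ne\emptyset$.

For $k=2$, put $v^*_s=c_{js}\beta_{j_s}/\beta_j$. By (9),

$$\alpha_i\beta_j|z_{ij}-\langle x_i,v^*\rangle|\le\varepsilon':=1+r\Lambda(\varepsilon+2)\qquad(i\in V).$$

Choose a basis of maximal volume among $(\alpha_ix_i)_{i\in V}$, and let $v$ be the candidate that interpolates the data on its rows. On those rows, $\beta_j|\langle\alpha_ix_i,v-v^*\rangle|\le\varepsilon'$. By Cramer's rule, the same quantity is at most $r\varepsilon'$ on all of $V$.

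For $k=1$, the difference $v^*=L_{ij}-L_{ij_1}$ does not depend on $i$, and (9) gives $\beta_j\le\Lambda\beta_{j_1}$. Hence $\alpha_i\beta_j|z_{ij}-x_i-v^*|\le\varepsilon'$ on $V$. Interpolating at a row of $V$ with the largest $\alpha_i$ gives $\alpha_i\beta_j|v-v^*|\le\varepsilon'$ on $V$.

In either case, a single candidate has weighted residual at most $(r+1)\varepsilon'\le8r^2\Lambda\varepsilon$ throughout $V$. It beats all the selected candidates on at most a fraction $\zeta/K^r$ of the observations in column $j$.

Sum over the $K^r$ tuples and over all columns, noting that columns with $\beta_j=0$ have weighted residual zero. The output of Regress satisfies $\alpha_i\beta_jd_{ij}\le8r^2\Lambda\varepsilon$ on $G\cap((I\setminus I_0)\times J)$, outside $\omega$-measure $\zeta$.

By (8) and (6), Refine and Compress each lose a further $\zeta$. On what remains, the weighted distance is at most

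$$\max\{\varepsilon/4,1\}+2\le\varepsilon/2.$$

This is the transposed form of (10), with exceptional rows $I_0$.

*Step 5: conclusion.* After the last round, $\varepsilon=12$. Thus $d_e(\mathcal X_0)\le12P_e$ on $G\cap C$, apart from a set of $\omega$-measure $3\zeta$ and three rectangles. One rectangle consists of the exceptional lines of the invariant, and the other two consist of the down-weighted rows and columns. The total is at most $4\delta\mu(C)+3\lambda$. Summing over the good cells gives at most $5\delta$, and the other cells contribute at most $5\delta$. ∎

**PROOF** [Proof of Theorem 2] Let $k=0$ and $h=\lceil1/\delta\rceil$. In a row with $n_i\ge1$ observations, take the order statistics of ranks $\lceil sn_i/h\rceil$ for $s=1,\dots,h$. In an empty row, take zeros. These values form $h$ matrices whose entries depend only on $i$.

If $L_{ij}=x_i$ lies in the gap at $(i,j)$, then $z_{ij}$ and $x_i$ lie in the same open interval cut out by these order statistics. That interval contains at most $\delta n_i$ observations of the row. Treating the columns in the same way proves the case $k=0$.

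Let $k\in\{1,2\}$, and assume the theorem for $k-1$. If Algorithm 2 stops, its output is correct by Lemma 7. We show that it stops within $H$ iterations, which also gives bounded complexity and polynomial time.

Say that $Y$ *settles* $e$ if $|z_e-Y_e|\le d_e(\mathcal X_0)$. Suppose that iteration $t\le H$ does not stop, and write $D_e=d_e(\mathcal X_0\cup\{Y^1,\dots,Y^{t-1}\})$. By (7), there is a set $W'\subseteq W(Y^t,\mathcal X)$ with $\omega(W')>3\delta/8$ on which

$$\max\{1,|z_e-Y^t_e|\}<|\Gamma_e(\mathcal X)|\le D_e/80.\tag{11}$$

In particular, $Y^t$ settles all of $W'$. We show that little of $W'$ was settled earlier.

Fix $s<t$, and apply Lemma 3 to $Y^t-Y^s$ with parameter $\gamma$. The exceptional cells have $\omega$-measure at most $2\gamma$. Suppose that $e\in W'$ lies in an unexceptional cell and is settled by $Y^s$. Then $y=|z_e-Y^s_e|$ satisfies

$$D_e\le y\le d_e(\mathcal X_0).$$

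By (11), $y>0$ and $y/2\le|Y^t_e-Y^s_e|\le3y/2$. So the cell is of the second kind, and its matrix $A$ satisfies $y/4\le2^{A_e}\le3y/2$. The positive rank-one matrix $P=2^A/20$ then has

$$P_e\ge y/80>\max\{1,|z_e-Y^t_e|\},\qquad12P_e\le0.9\,y<d_e(\mathcal X_0).$$

By Proposition 1 with $L=Y^t$, such positions have $\omega$-measure at most $\gamma/T^2$ in each of the at most $T^2$ cells.

Hence each earlier $Y^s$ settles a part of $W'$ of measure at most $3\gamma=\delta/(8H)$. Iteration $t$ therefore settles new positions of measure greater than $\delta/4$. This cannot happen $H$ times. ∎

**PROOF** [Proof of Theorem 1] Let $r$ bound the rank on $\mathcal L_\pi$. Add dummy breakpoints so that every loss has exactly $q$ of them. Let $Q\ge1/\tau$ be a common denominator of all breakpoints.

For each $s\le q$, apply Theorem 2 with $k=2$ and accuracy $\delta/(2q)$, taking as data $Q$ times the $s$th breakpoints. Divide the resulting lists by $Q$, and let $\mathcal X$ be their union. For every $Y\in\mathcal L_\pi$, the following holds outside a set of $\omega$-measure $\delta/2$:

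$$Y_e\text{ lies in no gap of }\mathcal X\text{ of length greater than }\tau\text{ around a breakpoint of }\ell_e.\tag{12}$$

Let $\mathcal X^+$ consist of the matrices $X$ and $X\pm\tau$ for $X\in\mathcal X$. At the values of $\mathcal X^+$ at $e$, put $f_e=1-\ell_e$. On each open interval cut out by these values, let $f_e$ be the maximum of $1-\ell_e$ over the closure of that interval. Then $f_e$ is lower semicontinuous and $f_e\ge1-\ell_e$. Lemma 7 gives $Y\in\mathcal L_\pi$ with

$$\int f_e(Y_e)\,d\omega\ge1-\min_{\mathcal L_\pi}F-\delta/2 .$$

Suppose that $f_e(Y_e)>1-\ell^\tau_e(Y_e)$. Then $Y_e$ lies in one of these open intervals, the interval is longer than $\tau$, and its closure contains a breakpoint of $\ell_e$. This breakpoint is not a value of $\mathcal X$, because the intervals adjacent to such values have length at most $\tau$. So the interval lies in the gap of $\mathcal X$ around that breakpoint, and (12) fails at $e$.

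It follows that

$$F^\tau(Y)\le1-\int f_e(Y_e)\,d\omega+\delta/2\le\min_{\mathcal L_\pi}F+\delta.\qquad∎$$

**COROLLARY 1** *[The Welsch model] Fix $r$ and $\delta$, and let $w(x)=1-e^{-x^2}$. For any rational $B_e$ and $\sigma_e>0$, one can compute a matrix of rank at most $r$ that minimizes $\int w((L_e-B_e)/\sigma_e)\,d\omega$ over such matrices to within $\delta$. In particular, (2) holds.*

**PROOF** The function $w$ is 1-Lipschitz, and it is uniformly within $\delta/4$ of a fixed step loss $\tilde w$. Put $\ell_e(x)=\tilde w((x-B_e)/\sigma_e)$ and $\tau=\frac\delta4\min_e\sigma_e$. Then

$$\ell_e(x)-\delta/4\le w((x-B_e)/\sigma_e)\le\ell^\tau_e(x)+\delta/2.$$

Apply Theorem 1 with accuracy $\delta/4$. ∎

## 5 Statistical Guarantees

Suppose now that each position is observed independently with probability $p$. Let the $\ell_{ij}$ be random step losses with $q$ breakpoints, independent of each other and of $\Omega$, with arbitrary distributions. Define the risk

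$$R(L)=\frac1{mn}\sum_{i,j}\mathbb E\,\ell_{ij}(L_{ij}),$$

and define $R^\tau$ in the same way from $\ell^\tau_{ij}$.

**THEOREM 3** *[Agnostic learning from linearly many entries] There is $C=C(r,q,\delta)$ such that the following holds whenever $pmn\ge C(m+n)$. With probability at least $1-\delta$, the algorithm of Theorem 1, run with accuracy $\delta/2$, returns a matrix $X$ of rank at most $r$ with*

$$R^\tau(X)\le\inf_{\operatorname{rank}(L)\le r}R(L)+\delta .$$

**PROOF** Put $d=pmn/(m+n)$. Given $\Omega$ and the losses, the vector $(\ell_e(L_e))_{e\in\Omega}$ is determined by the signs of at most $q|\Omega|$ quadratics in the $r(m+n)$ entries of the factors of $L$. By Warren's bound, the logarithm of the number of such vectors is

$$O\Big(r(m+n)\log\Big(2+\frac{q|\Omega|}{m+n}\Big)\Big).$$

Symmetrization, the maximal inequality for a finite class, and the Cauchy–Schwarz and Jensen inequalities give

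$$\mathbb E\sup_{\operatorname{rank}(L)\le r}\Big|\frac1{pmn}\sum_{e\in\Omega}\ell_e(L_e)-R(L)\Big|=O\Big(\sqrt{r\log(2+qd)/d}\Big).$$

The same bound holds for the losses $\ell^\tau_e$, which have at most $2q$ breakpoints. As $d\to\infty$, the ratio $|\Omega|/(pmn)$ tends to $1$ in probability, and $\Omega$ is $\lambda$-uniform with probability tending to $1$.

For large $d$, Markov's inequality thus shows that, with probability at least $1-\delta$, Theorem 1 applies and both $\sup|F-R|$ and $\sup|F^\tau-R^\tau|$ are at most $\delta/4$. ∎

**REMARK 1** Theorem 3 gives recovery whenever the loss identifies the truth entry by entry. For example, let $L^*$ be any matrix of rank at most $r$, and let the scales $\sigma_{ij}>0$ be known but otherwise arbitrary. Suppose that the rational observations $B_{ij}$ are independent and satisfy three conditions:

- $|B_{ij}-L^*_{ij}|\le\sigma_{ij}$ with probability at least $\alpha$;
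- otherwise $|B_{ij}-L^*_{ij}|>5\sigma_{ij}$;
- $\Pr(|B_{ij}-x|\le2\sigma_{ij})\le\alpha-\gamma$ whenever $|x-L^*_{ij}|>3\sigma_{ij}$.

Take $\ell_{ij}(x)=\mathbf 1\{|x-B_{ij}|>\sigma_{ij}\}$ and $\tau=\min\sigma_{ij}$. The difference $\mathbb E\ell^\tau_{ij}(x)-\mathbb E\ell_{ij}(L^*_{ij})$ is always nonnegative, and it is at least $\gamma$ when $|x-L^*_{ij}|>3\sigma_{ij}$. On the event of Theorem 3, therefore, $|X_{ij}-L^*_{ij}|\le3\sigma_{ij}$ for all but a fraction $\delta/\gamma$ of all entries. The inlier probability $\alpha$ may be any positive constant.

## 6 Conclusion

For fixed rank, matrix completion with arbitrary entry-dependent step losses admits a deterministic polynomial-time additive approximation scheme on sufficiently uniform patterns, including expanders of constant degree. In particular, the rank-constrained Welsch model of [25] can be solved to near-global optimality for all data and all scales. Under random sampling, the algorithm attains nearly the best risk of any rank-$r$ matrix from $O(m+n)$ entries. It remains open whether the degree can be made polynomial in $r$ and $1/\delta$, and whether the exponent of the running time can be made independent of them.

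## References

1. N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20:451–476, 2000.
2. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803, 2006.
3. N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory, Series A*, 111:310–326, 2005.
4. P. Anderson, A. Bakshi, and S. Hopkins. Additive approximation schemes for low-dimensional embeddings. *arXiv:2509.09652*, 2025.
5. S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58:193–210, 1999.
6. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.
7. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.
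8. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.
9. E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3):11, 2011.
10. Y. Cherapanamjeri, K. Gupta, and P. Jain. Nearly optimal robust matrix completion. In *ICML*, 2017.
11. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015. arXiv:1408.5099.
12. V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, and T. C. Wang. A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals. In *SODA*, 2024.
13. A. Coja-Oghlan, C. Cooper, and A. Frieze. An efficient sparse regularity concept. *SIAM Journal on Discrete Mathematics*, 23:2000–2034, 2010.
14. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.
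15. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.
16. D. Gamarnik, Q. Li, and H. Zhang. Matrix completion from $O(n)$ samples in linear time. In *COLT*, 2017.
17. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.
18. Y. He, F. Wang, Y. Li, J. Qin, and B. Chen. Robust matrix completion via maximum correntropy criterion and half quadratic optimization. *arXiv:1903.06055*, 2019.
19. Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020. arXiv:1910.14008.
20. J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. In *FOCS*, 2023.
21. R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577, 1993.
22. N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.
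23. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
24. H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. *arXiv:2612.05894*, 2026.
25. Y. Yang, Y. Feng, and J. A. K. Suykens. Robust matrix completion through nonconvex approaches and efficient algorithms. In *Handbook of Robust Low-Rank and Sparse Matrix Decomposition*, Chapter 8. CRC Press, 2016.
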